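# Multiplier Windup in Pairwise Equalizing over Compact Constraint Sets

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how large the Lagrange multipliers of the gossip algorithm *Pairwise Equalizing* (PE) can become in a network of $N$ nodes. The nodes share a compact convex set $\Omega\subset\mathbb R^n$, $n\ge2$, that is not a singleton and has only regular points. Their objectives are uniformly strictly convex, with gradients of norm at most one on $\Omega$. Measured by the normal vector they generate, the initial and optimal multipliers then have size at most one. We show that, for every such $\Omega$, the worst intermediate size over all objectives and gossiping patterns is $\min\{N,\sqrt{\chi N}\}$ up to absolute constants, where $\chi$ is the ratio of the diameter of $\Omega$ to its width. This growth is caused by the equalizing of the multipliers. Given the gradient bound, a different way of sharing them keeps them bounded independently of $N$. Under the usual connectivity assumption, it departs from PE only finitely often and makes both the estimates and the multipliers converge.**

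## I. Introduction

Nodes in a sensor or multi-agent network are often required to agree on a solution of

$$\min_{x\in\Omega}\sum_{i=1}^N f_i(x),\tag{1}$$

where the convex function $f_i$ is private to node $i$ and the convex set $\Omega$ is common to all. Nikookhoy, Lu, and Tang [1] solve (1) by *Pairwise Equalizing* (PE). Two gossiping nodes conserve the sum of their Lagrangian gradients and equalize their estimates. They also equalize their Lagrange multipliers, in the hope of keeping them bounded. The behavior of the multipliers is left open in [1, Remark 2]. Since gossip is meant for large networks, we ask: *does the multiplier that one node must hold grow with the number of nodes?*

Earlier ways of bounding multipliers fall into two groups. Methods in the first group project the multipliers onto a bounded set containing the optimal ones [3], [4]. In PE, this would break conservation. Methods in the second group use a Slater point to bound the level sets of the dual function [5], [6]. The closest is that of Wu and Lu [6, Proposition 2], who treat a conservative algorithm over time-varying networks. For PE, such an argument gives a bound of order $\chi N$, where $\chi$ is the diameter-to-width ratio of $\Omega$. It gives nothing under equality constraints, for which $\chi=\infty$. In one dimension PE obeys a maximum principle [2, Proposition 2], which might suggest that no growth occurs. We know of no earlier lower bound.

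In this paper, we show that the worst case has order $\min\{N,\sqrt{\chi N}\}$ for *every* compact, non-singleton $\Omega\subset\mathbb R^n$, $n\ge2$, admitted by [1], with gradients normalized to one. For fixed $\Omega$, this is $\Theta(\sqrt N)$ if all constraints are inequalities and $\Theta(N)$ otherwise. On a square and on a segment, quadratics of condition number $3$ and a periodic gossiping pattern already attain these orders. We then remove this *windup* by changing only how two nodes share their multipliers. For strongly convex objectives and inequality constraints, the change also reduces the worst error caused by the loss of one node from order $N^{-1/2}$ to $O(N^{-1})$.

Our upper bound uses the partial sums familiar from majorization [7]. Our lower bound uses a counterflow pattern. Such patterns are known to exchange two temperatures almost reversibly under plain averaging [8], [9], and the way they trap multipliers resembles the trapping of heat in recirculating burners [10].

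Section II states the question precisely, and Section III answers it. Section IV presents the modified algorithm, Section V proves its convergence, and Section VI concludes. We write $\mathbb P=\{1,2,\ldots\}$, $x^{(\ell)}$ for the $\ell$th entry of $x$, and $y(U)=\sum_{i\in U}y_i$. A superscript $+$ marks a value just after a gossip.

## II. Problem Formulation

Let $\mathcal V=\{1,\ldots,N\}$ with $N\ge2$, and let $F=\sum_if_i$. At each time $k\in\mathbb P$, a pair $u(k)\subset\mathcal V$ gossips. The topology may vary, so any pair is allowed. The set $\Omega\subset\mathbb R^n$, $n\ge2$, is given by finitely many inequalities $g^{(\ell)}(x)\le0$ and $m\ge0$ equalities $h^{(\ell)}(x)=0$.

**Assumption 1.**

1) Each $g^{(\ell)}$ is convex and $C^1$, and each $h^{(\ell)}$ is affine.
2) The set $\Omega$ is compact and has more than one point. All its points are regular, i.e., the gradients of the equality and active inequality constraints are linearly independent.
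3) Each $f_i$ is $C^1$ and uniformly strictly convex: $f_i(x')-f_i(x)-\nabla f_i(x)^T(x'-x)\ge\gamma(\|x'-x\|)$, where $\gamma$ is continuous, strictly increasing, and unbounded, with $\gamma(0)=0$.
4) $\|\nabla f_i(x)\|\le1$ for all $i\in\mathcal V$ and $x\in\Omega$.

**Assumption 2.** The pairs that gossip infinitely often form a connected graph on $\mathcal V$.

Compactness is the only substantive addition to the assumptions of [1]. Item 4 is a normalization, since scaling all the $f_i$'s scales the multipliers and leaves the estimates unchanged.

Node $i$ holds an estimate $x_i\in\Omega$ and multipliers $\mu_i\ge0$ and $\lambda_i$, with $\mu_i^{(\ell)}g^{(\ell)}(x_i)=0$. Define its *constraint force* $\nu_i$ and its Lagrangian gradient $y_i$ by

$$\nu_i=\sum_\ell\mu_i^{(\ell)}\nabla g^{(\ell)}(x_i)+\sum_\ell\lambda_i^{(\ell)}\nabla h^{(\ell)},\qquad y_i=\nabla f_i(x_i)+\nu_i.\tag{2}$$

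By regularity, (2) is a bijection between such multipliers and the normal cone $\mathcal N(x_i)$ of $\Omega$. The admissible triples $(x_i,\mu_i,\lambda_i)$ with $\|(\mu_i,\lambda_i)\|=1$ form a compact set on which $\nu_i\ne0$. Hence $\|\nu_i\|$ and $\|(\mu_i,\lambda_i)\|$ agree up to factors that depend only on the constraints.

In this notation, PE starts from $x_i(0)=\arg\min_\Omega f_i$ and $y_i(0)=0$. When $i$ and $j$ gossip, both adopt the estimate and force

$$\hat x=\arg\min_{x\in\Omega}\ f_i(x)+f_j(x)-(y_i+y_j)^Tx,\tag{3}$$

$$\hat\nu=\tfrac12\big(y_i+y_j-\nabla f_i(\hat x)-\nabla f_j(\hat x)\big)\in\mathcal N(\hat x).\tag{4}$$

Thus $y_i+y_j$ is conserved, and $y(\mathcal V)=0$ at all times. Let $x^*$ solve (1), let $\nu^*=-\nabla F(x^*)/N$, and let $(\mu^*,\lambda^*)$ be the multipliers of $\nu^*$ at $x^*$. Note that $\|\nu_i(0)\|\le1$ and $\|\nu^*\|\le1$.

**Definition 1.** The *windup* $W(\Omega,N)$ is the supremum of $\|\nu_i(k)\|$ under PE, over all objectives satisfying Assumption 1, all gossiping patterns, and all $i$ and $k$.

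Imposing Assumption 2 would not change $W$, because every finite pattern can be continued to satisfy it.

Let $D$ be the diameter of $\Omega$, let $\omega=\min_{\|e\|=1}\max_{p,p'\in\Omega}e^T(p'-p)$ be its width, and let $\chi=D/\omega\in[1,\infty]$. By regularity, the affine hull of $\Omega$ is the solution set of the equality constraints, so $\chi=\infty$ exactly when $m\ge1$. Our goal is to determine $W(\Omega,N)$ and then to eliminate its growth in $N$.

## III. Windup Analysis

We begin with the upper bound. For $p\in\Omega$, let

$$E_i(p)=f_i(p)-f_i(x_i)-y_i^T(p-x_i)\ \ge\ \gamma(\|p-x_i\|),\tag{5}$$

where the inequality holds because $\nu_i\in\mathcal N(x_i)$. The sum $\sum_iE_i(x^*)$ is the Lyapunov function of [1]. The next lemma restates its descent property for an arbitrary reference point.

**Lemma 1.** *If a gossip sets $x_i$ and $x_j$ to $\hat x$ and conserves $y_i+y_j$, then for every $p\in\Omega$,*

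$$E_i^+(p)+E_j^+(p)=E_i(p)+E_j(p)-E_i(\hat x)-E_j(\hat x).\tag{6}$$

*Proof.* Both sides equal $(f_i+f_j)(p)-(f_i+f_j)(\hat x)-(y_i+y_j)^T(p-\hat x)$. □

**Proposition 1.** *With Assumption 1, $W(\Omega,N)\le\min\{N,\,2\sqrt{\chi N}+1\}$.*

*Proof.* Let $S_q(k)=\max_{|U|=q}\|y(U)\|$ at time $k$. For $U\subset\mathcal V$ and $p,p'\in\Omega$,

$$0\le\sum_{i\in U}E_i(p')+\sum_{i\notin U}E_i(p)=\sum_{i\in\mathcal V}E_i(p)+\sum_{i\in U}\big(f_i(p')-f_i(p)\big)-y(U)^T(p'-p).$$

By (6), $\sum_iE_i(p)\le\sum_i\big(f_i(p)-f_i(x_i(0))\big)$. Each $f_i$ varies by at most $D$ on $\Omega$, so $y(U)^T(p'-p)\le ND$. Maximizing over $p,p'$ gives $S_q(k)\le\chi N$.

Next, suppose $1\le K\le N$ and $S_K(k)\le B$ for all $k$. We claim that

$$S_q(k)\le q(K-q)+qB/K,\qquad 0\le q\le K.$$

This holds for $k=0$, and for $q\in\{0,K\}$ at all times. For $0<q<K$, use induction on $k$. A gossip changes $y(U)$ only if it joins some $i\in U$ to some $j\notin U$. In that case, by (4),

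$$y^+(U)=\tfrac12y(U\setminus\{i\})+\tfrac12y(U\cup\{j\})+\tfrac12\big(\nabla f_i(\hat x)-\nabla f_j(\hat x)\big).$$

The last term has norm at most $1$, and the claimed bound at $q$ exceeds the mean of those at $q\pm1$ by exactly $1$. The claim follows.

Taking $q=1$ gives $\|\nu_i\|\le\|y_i\|+1\le K+B/K$. Now choose $(K,B)=(N,0)$ and, if $\chi\le N$, also $(K,B)=(\lceil\sqrt{\chi N}\rceil,\chi N)$. □

For the lower bound, we first work on a closed convex set $\Gamma\subset\mathbb R^2$, with projection map $P$ and points $x=(s,t)$. Gradients will be bounded by an absolute constant and normalized afterward. Let

$$Q_\pm(s,t)=\tfrac12(s^2\pm st+t^2),\qquad J(s,t)=(t,s).$$

A *$\pm$ node* is one with $f_i(x)=Q_\pm(x)-b_i^Tx$. As in [11], we encode its state by $z_i=x_i+\nu_i$, so that $x_i=P(z_i)$ and $y_i+b_i=z_i\pm\frac12Jx_i$. Any $z$ can be made its initial state by choosing $b_i=z\pm\frac12JP(z)$. By conservation, a gossip between a $+$ node and a $-$ node leaves both in the state

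$$\hat z=\tfrac12(z_++z_-)+\tfrac14J(x_+-x_-).\tag{7}$$

**Definition 2.** A *counterflow* consists of $M$ pairs indexed by $j\in\mathbb Z_M$, each made of a $+$ node and a $-$ node in a common state $z_j=(\alpha_j,\beta_j)$. In each *round*, for every $j$, the $+$ node of pair $j$ gossips with the $-$ node of pair $j-1$, and these two become the new pair $j$.

This is the periodic pattern of two convoys passing each other on a ring road. Let $(Av)_j=\frac12(v_j+v_{j-1})$, $(\Delta v)_j=\frac12(v_j-v_{j-1})$, and $(s_j,t_j)=P(z_j)$. By (7), after $\tau$ rounds,

$$\alpha(\tau)=A^\tau\alpha(0)+\tfrac12\sum_{\sigma=0}^{\tau-1}A^{\tau-1-\sigma}\Delta\,t(\sigma),\tag{8}$$

$$\beta(\tau)=A^\tau\beta(0)+\tfrac12\sum_{\sigma=0}^{\tau-1}A^{\tau-1-\sigma}\Delta\,s(\sigma).\tag{9}$$

The operator $A^\tau$ is convolution with $\pi_\tau$, the Binomial$(\tau,\frac12)$ law reduced modulo $M$. We use the standard estimates

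$$\frac1{\sqrt{2(\tau+1)}}\le\max_l\,2^{-\tau}\binom\tau l\le\frac1{\sqrt{\tau+1}}.\tag{10}$$

Since the binomial law is unimodal, the $\ell^\infty$ operator norm of $A^\sigma\Delta$ is at most $(\sigma+1)^{-1/2}$. Hence

$$\tfrac12\sum_{\sigma=0}^{\tau-1}\|A^\sigma\Delta\|_\infty\le\sqrt\tau.\tag{11}$$

We always start from the sawtooth $\alpha(0)=a$, where $a_j=\frac{M-1}{2M}-\frac jM$ for $0\le j<M$. It has zero sum, $|a_j|\le\frac12$, and $\Delta a=\frac12(\pi_0-\frac1M)$. Therefore,

$$\tfrac12\sum_{\sigma=0}^{\tau-1}A^{\tau-1-\sigma}\Delta A^\sigma a=\frac\tau4\Big(\pi_{\tau-1}-\frac1M\Big).\tag{12}$$

The factor $\tau$ in (12) is a resonance: the estimates drive the multipliers, and both are averaged by the same operator. The next proposition exhibits its effect on two simple sets.

**Proposition 2.**

(a) *Let $\Gamma=[-2,2]\times\{0\}$, let $M$ be a multiple of $4$, and let $\beta(0)=0$. After $M^2/8$ rounds, some force has norm at least $M/32$.*

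(b) *Let $\Gamma$ be the square $[-2,2]\times[-4,0]$ or the half-plane $H=\{t\le0\}$, and let $\beta_j(0)\ge\underline\beta\ge1$ for all $j$. For $\lfloor4M\underline\beta\rfloor$ rounds the estimates stay in $[-\frac12,\frac12]\times\{0\}$, and some force then has norm at least $\frac14\sqrt{M\underline\beta}$.*

*Proof.* In (a), $t\equiv0$, so $s(\tau)=\alpha(\tau)=A^\tau a$ and the forces are $(0,\beta_j)$. By (9), (10), and (12), $\max_j\beta_j(\tau)\ge\frac\tau4\big(\frac1{\sqrt{2\tau}}-\frac1M\big)$. This equals $M/32$ at $\tau=M^2/8$.

In (b), let $1\le\tau\le4M\underline\beta$, and suppose $s(\sigma)=A^\sigma a$ and $t(\sigma)=0$ for $\sigma<\tau$. Then $\alpha(\tau)=A^\tau a$ and

$$\beta(\tau)\ge\underline\beta+\frac\tau4\Big(\pi_{\tau-1}-\frac1M\Big)\ge\frac\tau4\pi_{\tau-1}\ge0,$$

so the supposition extends to $\sigma=\tau$. At $\tau=\lfloor4M\underline\beta\rfloor\ge2M\underline\beta$, (10) gives $\max_j\beta_j\ge\sqrt{\tau/32}\ge\frac14\sqrt{M\underline\beta}$. □

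To reach $\sqrt{\chi N}$ on an arbitrary set, we use two stages. The first gives a constant fraction of the nodes a force of order $\chi$. The second uses that force as the baseline $\underline\beta$ in Proposition 2(b), near one boundary point. The following lemma lets us disregard strict convexity in doing so.

**Lemma 2.** *Let the $f_i$'s be convex and $C^1$, and run PE on a compact convex set for finitely many iterations, choosing minimizers arbitrarily. The $y_i(k)$'s and $\nu_i(k)$'s do not depend on these choices. They are the limits, as $\eta\downarrow0$, of those for the objectives $f_i(x)+\eta\|x\|^2$.*

*Proof.* Between two minimizers in (3), $f_i+f_j$ is affine, and hence so are $f_i$ and $f_j$. A differentiable convex function has constant gradient on any segment on which it is affine. So $\nabla f_i(\hat x)$ and $\nabla f_j(\hat x)$ are unambiguous, and the same applies at initialization. By compactness, the perturbed minimizers have limit points, and these are unperturbed minimizers. Both claims follow from (2) and (4) by induction on $k$. □

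The first stage treats a thin set as a perturbed segment.

**Lemma 3.** *Let $\Gamma\subset[-2,2]\times[-w,0]$ be closed and convex and meet both lines $s=\pm2$. Let $L\in\mathbb P$ satisfy $Lw\le2^{-8}$. Run a counterflow with $M=8L$ and $\beta(0)=0$ for $L^2$ rounds. Then at least $L/2$ of its $16L$ nodes satisfy*

$$L/64\le\nu_i^{(2)}\le3L,\qquad|\nu_i^{(1)}|\le3Lw.\tag{13}$$

*Proof.* Let $\tau\le L^2$. By (8), (9), and (11),

$$\|\alpha(\tau)-A^\tau a\|_\infty\le Lw,\qquad\|\beta(\tau)\|_\infty\le2L.$$

In particular, $|\alpha_j|\le1$ and $|\beta_j-t_j|\le3L$. The force $(\alpha_j-s_j,\beta_j-t_j)$ is normal to $\Gamma$ at $(s_j,t_j)$. If $\alpha_j>s_j$, testing it against a point of $\Gamma$ with $s=2$ gives

$$(\alpha_j-s_j)(2-s_j)\le w|\beta_j-t_j|,$$

where $2-s_j\ge1$. The case $\alpha_j<s_j$ is symmetric. Thus $|\alpha_j-s_j|\le3Lw$ and $\|s(\tau)-A^\tau a\|_\infty\le4Lw$. By (9), (11), and (12),

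$$\beta(L^2)\ge\frac{L^2}4\Big(\pi_{L^2-1}-\frac1{8L}\Big)-4L^2w.$$

By Chebyshev's inequality, the Binomial$(L^2-1,\frac12)$ law puts mass at least $\frac34$ on at most $2L$ consecutive integers. Those of mass below $\frac1{4L}$ carry at most $\frac12$ in total, and by (10) no integer has mass above $\frac1L$. So at least $L/4$ of them have mass at least $\frac1{4L}$, and they are distinct modulo $8L$. At these indices, $\beta_j-t_j\ge\beta_j\ge L/32-L/64$. □

The second stage concentrates many moderate forces into a large one.

**Lemma 4.** *Let $\Gamma\subset\mathbb R^2$ be compact and convex with nonempty interior, and let $\bar x$ be a boundary point with a unique supporting line. Consider a finite run of PE with convex $C^1$ objectives whose gradients are bounded by $G$ on $\Gamma$. Suppose it leaves $2M$ nodes with forces whose outer normal component at $\bar x$ is at least $\Lambda\ge0$, and whose tangential component is at most $1$ in magnitude. Then we can add $2M$ nodes, with convex $C^1$ objectives and gradients bounded by $2G+6$, and extend the run until some force has norm at least $\frac16\sqrt{M(\Lambda+2)}$.*

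*Proof.* Choose orthonormal coordinates in which $\bar x=0$ and the outer normal is $(0,1)$. As $\delta\downarrow0$, the sets $\Gamma/\delta$ increase to a dense subset of $H$. Let $\tilde Q_\pm$ equal $Q_\pm$ where $Q_\pm\le1$, and $2\sqrt{Q_\pm}-1$ elsewhere. These functions are convex and $C^1$, with gradients bounded by $\sqrt3$.

Arrange the new nodes into $M$ pairs with signs $\pm$, and match each new node $i$ with its own node $i'$ among the given $2M$. If $i$ has sign $\pm$ and lies in pair $j$, let

$$f_i(x)=\delta\tilde Q_\pm(x/\delta)-b_i^Tx,\qquad b_i=\nabla f_{i'}(0)-\nabla f_{i'}(x_{i'})+\big(a_j-\nu_{i'}^{(1)},\ 2\pm\tfrac12a_j\big),$$

where the state of $i'$ is taken at the end of the given run. The stated gradient bound holds. Now let each $i$ gossip with $i'$, then let the two nodes of each pair gossip, and then run the counterflow pattern on the new nodes.

We follow these finitely many gossips in the variable $\xi=x/\delta$ as $\delta\downarrow0$, using the following fact. Suppose convex functions $\psi_\delta$ converge locally uniformly to a function $\psi$ with a unique minimizer $\xi^*$ on $H$. Then the minimizers $\xi_\delta$ of $\psi_\delta$ on $\Gamma/\delta$ converge to $\xi^*$. Indeed, take $\xi'_\delta\in\Gamma/\delta$ with $\xi_\delta'\to\xi^*$. If $\|\xi_\delta-\xi'_\delta\|\ge\epsilon$ along a subsequence, the points of $[\xi'_\delta,\xi_\delta]$ at distance $\epsilon$ from $\xi_\delta'$ accumulate at a second minimizer of $\psi$ on $H$, which is impossible.

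For the gossip of $i$ with $i'$, subtract $f_{i'}(0)$ from the objective in (3) and divide by $\delta$. Since $y_i=0$, the limit is

$$\tilde Q_\pm(\xi)-\big(\nabla Q_\pm(a_j,0)+(0,\nu_{i'}^{(2)}+2)\big)^T\xi.$$

Its unique minimizer on $H$ is $(a_j,0)$, and by (4) the force tends to $(0,1+\frac12\nu_{i'}^{(2)})$.

Consider the run of $\pm$ nodes on $H$ that continues from these limiting states. By (7), the gossips within pairs produce the starting state of Proposition 2(b) with $\underline\beta=1+\Lambda/2$. Its estimates stay in $[-\frac12,\frac12]\times\{0\}$, near which $\tilde Q_\pm=Q_\pm$. They are therefore also the unique minimizers when $\tilde Q_\pm$ replaces $Q_\pm$. By induction on the gossips, the actual values of $x_i/\delta$, $\nu_i$, and $y_i$ converge to those of this run. Since $\frac14\sqrt{M\underline\beta}>\frac16\sqrt{M(\Lambda+2)}$, a small $\delta$ suffices. □

Combining the two stages determines the windup of every admissible set.

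**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $N\ge2$, and $\Omega\subset\mathbb R^n$ satisfying items 1 and 2 of Assumption 1,*

$$c\min\{N,\sqrt{\chi N}\}\ \le\ W(\Omega,N)\ \le\ \min\{N,\,2\sqrt{\chi N}+1\}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, Lemma 2 and scaling allow any convex $C^1$ objectives with gradients bounded on $\Omega$ by an absolute constant. A linear objective shows that $W\ge1$, so assume $N\ge256$. Unused nodes below have zero objectives and stay idle.

Let $e$ be a unit direction attaining the width $\omega$. There is a unit $e'\perp e$ along which $\Omega$ has extent at least $D/\sqrt2$. Any $e'\perp e$ will do if $\omega\ge D/\sqrt2$, and otherwise we take the direction of the part of a diameter orthogonal to $e$.

Let $\Gamma$ be the orthogonal projection of $\Omega$ onto the plane of $(e',e)$. Composing objectives with this projection turns a run on $\Gamma$ into a run on $\Omega$ with the same forces. Translations, and simultaneous dilations of the set and the graphs of the objectives, preserve gradients and forces. So we may assume that $s$ ranges over $[-2,2]$ and $t$ over $[-w,0]$ on $\Gamma$, where $w\le6/\chi$.

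If $Nw\le\frac18$, Lemma 3 with $L=\lfloor N/32\rfloor$ gives a force of norm at least $2^{-12}N$, and we are done.

Otherwise $w>0$, so $\Omega$ and $\Gamma$ have nonempty interior. The upper boundary of $\Gamma$ is the graph of a concave function $\varphi:[-2,2]\to[-w,0]$. Choose $\bar s\in(-1,1)$ at which $\varphi$ is differentiable, and let $\bar x=(\bar s,\varphi(\bar s))$. Concavity gives $|\varphi'(\bar s)|\le w$.

If $w>2^{-8}$, then $\chi\le6\cdot2^8$. Apply Lemma 4 with $M=\lfloor N/4\rfloor$ and $\Lambda=0$ to nodes with zero objectives. The resulting force is at least a constant times $\sqrt{\chi N}$.

Finally, let $\frac1{8N}<w\le2^{-8}$ and $L=\lfloor2^{-8}/w\rfloor$, so that $2^{-9}\chi/6\le L<N/32$. Run $\lfloor N/(32L)\rfloor$ disjoint copies of Lemma 3. They use at most $N/2$ nodes, of which at least $N/128$ satisfy (13). At $\bar x$, each such force has tangential component at most $6Lw\le1$ in magnitude, and normal component at least

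$$\frac{L/64-3Lw^2}{\sqrt{1+w^2}}\ge\frac L{128}.$$

Lemma 4 with $M=\lfloor N/256\rfloor$ and $\Lambda=L/128$ completes the proof. □

*Remark 1.* The gossiping pattern matters. By (4), a gossip changes $\sum_i\|y_i\|^2$ by at most $2-\frac12\|y_i-y_j\|^2$. If pairs are drawn independently and uniformly from all pairs, this bound has conditional mean $2-\sum_i\|y_i\|^2/(N-1)$. The expected average of the $\|y_i\|^2$'s then stays below $2$.

## IV. Anti-Windup Pairwise Equalizing

Conservation fixes only the sum of the two new forces. In this section, we divide that sum unequally when it is large.

Let $e_1,\ldots,e_m$ be an orthonormal basis of the span of the $\nabla h^{(\ell)}$'s, and let $\Pi$ project onto its orthogonal complement. Within its affine hull, $\Omega$ contains a ball of some center $p_0$ and radius $r>0$. For $x\in\Omega$, define

$$d_i(x)=f_i(p_0)-f_i(x)-\nabla f_i(x)^T(p_0-x)\in[0,2D],$$

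so that

$$E_i(p_0)=d_i(x_i)+\nu_i^T(x_i-p_0).\tag{14}$$

The pairwise sums of $E_i(p_0)$ and of $\pm e_\ell^Ty_i$ cannot increase in a gossip. Equalizing these quantities, rather than the multipliers, therefore cannot create a new maximum. This leads to *Anti-Windup Pairwise Equalizing* (AWPE).

**Algorithm 1** (Anti-Windup Pairwise Equalizing).

*Initialization:*

1) Each node initializes as in PE.

*Operation:* When nodes $i$ and $j$ gossip:

2) Compute $\hat x$ and $\hat\nu$ from (3) and (4). Set $\rho\leftarrow\hat\nu^T(\hat x-p_0)$ and $\zeta\leftarrow0$.
3) If $\rho+\frac12\big(d_i(\hat x)+d_j(\hat x)\big)>4D$, set $\zeta\leftarrow\dfrac{d_j(\hat x)-d_i(\hat x)}{2\rho}\,\Pi\hat\nu$.
4) For each $\ell$ with $|e_\ell^T(y_i+y_j)|>6$, set $\zeta\leftarrow\zeta+\frac12e_\ell e_\ell^T\big(\nabla f_j(\hat x)-\nabla f_i(\hat x)\big)$.
5) Set $x_i,x_j\leftarrow\hat x$, $\nu_i\leftarrow\hat\nu+\zeta$, and $\nu_j\leftarrow\hat\nu-\zeta$. Recover the multipliers from (2). ■

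AWPE solves the same local problem as PE. Its thresholds use $D$ and the normalized gradient bound, but neither $N$ nor the topology. We say that Step 3 or 4 *fires* when its test is met.

**Proposition 3.** *With Assumption 1 and any gossiping pattern, AWPE is well-defined, conserves $y(\mathcal V)=0$, and satisfies*

$$\|\nu_i(k)\|\le5D/r+4\sqrt m+1\qquad\text{for all }i\text{ and }k.$$

*Proof.* If Step 3 fires, then $\rho>2D$, so the coefficient of $\Pi\hat\nu$ is at most $\frac12$ in magnitude. Thus each of $\hat\nu\pm\zeta$ is a positive multiple of $\hat\nu$ plus a combination of the $e_\ell$'s, and so lies in $\mathcal N(\hat x)$. The sum $y_i+y_j$ is conserved, so Lemma 1 applies. Note that Step 3 does not affect $e_\ell^Ty_i$, and Step 4 does not affect $E_i(p_0)$.

Initially $E_i(p_0)\le D$. If Step 3 fires, (14) gives $E_i^+(p_0)=E_j^+(p_0)$, and by (6) this value is at most the mean of the old ones. If it does not, the two new values have mean at most $4D$ and differ by at most $2D$. Hence $E_i(p_0)\le5D$ at all times. Testing $\nu_i\in\mathcal N(x_i)$ against the ball gives $r\|\Pi\nu_i\|\le\nu_i^T(x_i-p_0)\le5D$.

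Likewise, $e_\ell^Ty_i$ starts at $0$. It is averaged exactly when Step 4 fires for $\ell$, and otherwise ends the gossip with magnitude at most $3+1$. Hence $|e_\ell^Ty_i|\le4$ and $\|(I-\Pi)\nu_i\|\le4\sqrt m+1$. □

## V. Convergence Analysis

We first treat the estimates. The proof of [1, Proposition 4] passes directly from vanishing increments to convergence, a step that needs further argument, so we do not rely on it. A related result for dual gradient methods is [6, Theorem 1].

**Lemma 5.** *Suppose Assumptions 1 and 2 hold. Run PE or AWPE from any state with $\nu_i\in\mathcal N(x_i)$, and let $Y=y(\mathcal V)$. If the $y_i(k)$'s are bounded, then every $x_i(k)$ converges to the minimizer of $F(x)-Y^Tx$ over $\Omega$.*

*Proof.* Choose times $k_l\to\infty$ along which every $(x_i,y_i)$ converges, say to $(\bar x_i,\bar y_i)$. Group the nodes by the value of $\bar x_i$, and let $\Phi(k)=\sum_iE_i(\bar x_i)$ at time $k$. Then $\Phi(k_l)\to0$. By (6), a gossip within a group does not increase $\Phi$.

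Suppose there are several groups, and let $k_l'$ be the first time after $k_l$ at which nodes of different groups gossip. Then $\Phi(k_l'-1)\to0$, so $x_i(k_l'-1)\to\bar x_i$ by (5). For all large $l$, some estimate therefore moves by at least a fixed positive distance at time $k_l'$. By (5) and (6), the nonnegative, non-increasing sum $\sum_iE_i(p_0)$ drops by a fixed amount infinitely often, which is impossible.

So all the $\bar x_i$'s equal one point $\bar x$. Then $\Phi$ decreases to $0$, and $x_i(k)\to\bar x$. Each $\bar y_i-\nabla f_i(\bar x)$ lies in $\mathcal N(\bar x)$, and hence so does $Y-\nabla F(\bar x)$. This is the required optimality condition. □

For the multipliers, we need an averaging lemma that tolerates errors which need not be summable.

**Lemma 6.** *Suppose Assumption 2 holds, and let $\kappa>0$ and $\epsilon_k\to0$. Let $v(k)\in\mathbb R^N$ be bounded, with $\sum_iv_i(k)\to0$. Suppose iteration $k$ changes only the entries in $u(k)$ and does not increase their sum. Suppose also that their new values differ by at most $\epsilon_k$, or are both at least $\kappa$, or are both at most $-\kappa$. Then $v(k)\to0$.*

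*Proof.* Let $R_q=\limsup_k\max_{|U|=q}v(U)$, so that $R_0=R_N=0$. Suppose $\max_qR_q>0$, and let $q$ be the largest maximizer. Fix $U$ with $|U|=q$. Just after a gossip between $i\in U$ and $j\notin U$, compare $v(U)$ with $v(U\setminus\{i\})$ and $v(U\cup\{j\})$. The three cases give

$$v(U)\le\max\big\{\tfrac12(R_{q-1}+R_{q+1}),\ R_{q+1}-\kappa,\ R_{q-1}-\kappa\big\}+o(1).$$

This maximum is less than $R_q$. Such gossips occur infinitely often, and no other gossip increases $v(U)$. So $\limsup_kv(U)<R_q$ for each of the finitely many $U$, a contradiction. Thus $R_1\le0$, which together with $\sum_iv_i(k)\to0$ proves the lemma. □

These lemmas show that AWPE solves (1) and eventually follows the rule of PE.

**Theorem 2.** *With Assumptions 1 and 2, Steps 3 and 4 of AWPE fire only finitely often, and $(x_i(k),\mu_i(k),\lambda_i(k))\to(x^*,\mu^*,\lambda^*)$ for every $i\in\mathcal V$.*

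*Proof.* By Proposition 3 and Lemma 5, $x_i(k)\to x^*$. Conservation then gives $\sum_i\nu_i(k)\to N\nu^*$.

First let $v_i=E_i(p_0)-E_i^*$, where $E_i^*=d_i(x^*)+\nu^{*T}(x^*-p_0)\le3D$. By (14) and the boundedness of the forces, $\sum_iv_i\to0$. By (6), pairwise sums do not increase. If Step 3 fires, both new values exceed $D$. If it does not, they differ by $(d_i-d_j)(\hat x)-(d_i-d_j)(x^*)$, which tends to $0$. Lemma 6 gives $v\to0$, so Step 3 fires finitely often.

Next let $v_i=e_\ell^T(y_i-y_i^*)$, where $y_i^*=\nabla f_i(x^*)+\nu^*$ has norm at most $2$. Pairwise sums are conserved, and the total is $0$. If Step 4 fires for $\ell$, the new values are both at least $1$ or both at most $-1$. Otherwise their difference tends to $0$, by continuity of the gradients. By Lemma 6, Step 4 also fires finitely often.

After the last firing, Lemma 6 applies in the same way to every coordinate of $y_i-y_i^*$. Hence $\nu_i(k)\to\nu^*$. The multipliers are bounded, and each of their limit points is an admissible representation of $\nu^*$ at $x^*$. By regularity, it equals $(\mu^*,\lambda^*)$. □

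Windup also affects the estimates, because a node that leaves the network takes its share of the conserved sum with it.

**Corollary 1.** *Suppose Assumption 1 holds, $N\ge3$, and each $f_i$ is $\theta$-strongly convex. Suppose node $i_0$ stops permanently while holding the force $\nu_{i_0}$, and the other nodes satisfy Assumption 2 among themselves. Under PE or AWPE, their estimates converge to a point $\tilde x$ with*

$$\|\tilde x-x^*\|\le\frac{\|\nu_{i_0}\|+2}{\theta(N-1)}.$$

*For fixed $\Omega$ and $\theta$, this is $O(N^{-1})$ under AWPE. Under PE with $m=0$ it is $O(N^{-1/2})$, and this order is attained on a square with $\theta$ an absolute constant.*

*Proof.* By Propositions 1 and 3 and Lemma 5, the limit $\tilde x$ exists and minimizes $\sum_{i\ne i_0}f_i(x)+y_{i_0}^Tx$ over $\Omega$. The point $x^*$ minimizes the same expression with $\nabla f_{i_0}(x^*)$ in place of $y_{i_0}$. Strong convexity gives the bound, and the same two propositions give the orders.

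For attainment, let $N=4M$. Take the counterflow of Proposition 2(b) on the square with $\beta(0)\equiv1$, and add $M$ nodes of each sign in the state $(0,-3)$, initially idle. Then $\nabla F(x)=N(x-x^*)$ with $x^*=(0,-1)$. Stop a node whose force has reached $\frac14\sqrt M$. If $\tilde x$ is on the boundary, then $\|\tilde x-x^*\|\ge1$. Otherwise $N(\tilde x-x^*)=\nabla f_{i_0}(\tilde x)-y_{i_0}$, which has norm at least $\frac18\sqrt N-O(1)$. Normalizing the objectives changes neither point. □

## VI. Conclusion

For compact, non-singleton constraint sets with regular points in dimension at least two, we have shown that the worst-case constraint force in PE has order $\min\{N,\sqrt{\chi N}\}$ times the gradient bound. Up to absolute constants, the diameter-to-width ratio is thus the only feature of the set that matters. The growth comes from equalizing the multipliers, and AWPE removes it while keeping conservation and convergence. We have not determined the windup on unbounded sets, whether uniformly well-conditioned objectives attain it on every set, or whether the factor $D/r$ in Proposition 3 can be avoided.
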